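# QUANTITATIVE GENERICITY AT GLOBAL MINIMIZERS OF NONLINEAR SEMIDEFINITE PROGRAMS: POLYNOMIAL BOUNDS WITH NONDEGENERACY, AND THEIR FAILURE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast local convergence of reduced SQP-type methods for nonlinear semidefinite programming rests on nondegeneracy, strict complementarity and the second-order sufficient condition with $\sigma$-term. These conditions are generic. We ask whether a small random perturbation makes them hold with inverse polynomial margins at the global minimizer of a nonconvex problem. For a compact feasible set and data with Lipschitz second derivatives, we prove that, with high probability over a random linear term in the objective, an inverse polynomial nondegeneracy margin implies such margins for the other two conditions. A reduced SQP-type method then identifies the optimal rank and converges quadratically from every feasible point of inverse polynomial accuracy. We also prove that perturbing the right-hand sides cannot replace the nondegeneracy hypothesis. For every $j$ and all large $N$, there is a concave quadratic program of size at most $N$, with coefficients at most $N^{11}$ and a uniform Slater point, whose strict complementarity margin is at most $N^{-j}$ with high probability after unit random perturbations of its linear costs and right-hand sides.

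**Key words.** Nonlinear semidefinite programming, SQP-type method, strict complementarity, constraint nondegeneracy, genericity, smoothed analysis.

## 1. Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$
\min_{x\in\mathcal R^n}\ f_a(x):=f(x)-a^Tx\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0, \tag{1}
$$

where $f:\mathcal R^n\to\mathcal R$, $h:\mathcal R^n\to\mathcal R^l$ and $G:\mathcal R^n\to\mathcal S$. No convexity is assumed. Here $\mathcal S$ is the space of symmetric matrices of order $m$ with a fixed block-diagonal pattern, equipped with the Frobenius norm. One block gives the usual SDP constraint, and blocks of order one give nonlinear programming. Auxiliary matrices and spectral decompositions respect the pattern.

Diehl, Jarre and Vogelbusch [11] showed that SQP with bounded positive definite matrices can lose superlinear convergence on conic problems, because the Hessian of the Lagrangian misses the curvature of the cone. Fu and Chen [15] restore this curvature by replacing $G$ with a Schur complement. They characterize superlinear convergence under nondegeneracy, strict complementarity and the second-order sufficient condition with $\sigma$-term. Their reduced method is conceptual, since it needs the rank of $G(x^*)$ and a starting point in a neighbourhood of unspecified size. Local results under weaker hypotheses can be found in [3, 14, 17].

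The usual justification of these hypotheses is genericity. They hold for almost all perturbations in nonlinear programming [23], linear SDP [1] and nonlinear SDP [12]; see also [13, 21]. Such theorems do not estimate the margins with which the conditions hold. Yet the margins determine how accurate an iterate must be before the rank can be read off and fast convergence is guaranteed; compare [16] for linear SDP.

Inverse polynomial margins are known for randomly perturbed linear programs [22] and matrix games [2], and there are discrete counterparts [4, 18]. Other probabilistic results concern the complexity of linear SDP [9, 25] and of smooth optimization methods [10]. To our knowledge, none of them decides whether genericity has a polynomial version for nonconvex constrained problems.

We answer this question for global minimizers.

* **Nondegeneracy gives the other two conditions** (Theorem 3.5). Suppose that the feasible set is compact and the data have Lipschitz second derivatives, and let $a$ be random. Outside an event of small probability, a nondegeneracy margin at the global minimizer yields polynomially related margins for strict complementarity and second-order sufficiency. The constraints are not perturbed. On the same event, an implementable reduced method converges quadratically from any feasible point of inverse polynomial accuracy (Corollary 3.6).
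* **Without nondegeneracy no polynomial bound exists** (Theorem 4.4). This remains so if the right-hand sides are perturbed too, the objective is a concave quadratic, and the constraints are linear and satisfy Slater's condition uniformly. The example has blocks of order one, and its constraint matrix is not perturbed.

Several ingredients are borrowed. The Schur complement reduction comes from [12, 15], and Newton's method on a manifold of constant rank is classical [19]. Lemma 3.1 is the sliding paraboloid argument from elliptic theory [8]. Section 4 uses the isolation argument of [4, 18] and repeated folding in the spirit of [5, 24].

Section 2 expresses the convergence radius of the reduced method through the margins. Section 3 estimates the margins, Section 4 constructs the counterexample, and Section 5 concludes.

## 2. Local convergence of a reduced SQP-type method

Let $\mathcal F$ be the feasible set of (1). Write $c=(h,G)$, $\mathcal A(x)=Dc(x)$ and $\lambda=(\mu,Y)\in\mathcal R^l\times\mathcal S$. A KKT pair satisfies

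$$
\nabla f(x)-\mathcal A(x)^*\lambda=a,\quad x\in\mathcal F,\quad Y\succeq0,\quad G(x)Y=0 .
$$

For $x\in\mathcal F$, let $P_0$ be the orthogonal projector onto $\ker G(x)$, let $P_+=I-P_0$, and let $H$ be the Hessian of $f-\langle\lambda,c\rangle$ at $x$. Define

$$
T(x)=\{d: Dh(x)d=0,\ P_0(DG(x)d)P_0=0\},
$$

$$
q_{x,\lambda}(d)=d^THd+2\langle Y,(DG(x)d)\,G(x)^\dagger\,(DG(x)d)\rangle .
$$

The second summand is the $\sigma$-term. Under strict complementarity, $T(x)$ is the critical cone. Fix $M\ge2$.

**Assumption A**

**A1** The functions $f,c$ are twice continuously differentiable and $\mathcal F\ne\emptyset$. There is a convex subset of $\{\|x\|\le M\}$ that contains all points within distance 1 of $\mathcal F$. On this subset, $G$ and the first two derivatives of $f,c$ have norm at most $M$, and the second derivatives are $M$-Lipschitz.

**A2** (Nondegeneracy with margin $1/M$ at a point $x\in\mathcal F$.) For all $\lambda=(\mu,Y)$,

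$$
\|\lambda\|\le M\big(\|\mathcal A(x)^*\lambda\|+\|G(x)Y\|\big).
$$

A point is nondegenerate exactly when A2 holds there for some $M$. A nondegenerate local minimizer has a unique multiplier [7].

For example, A2 holds with $M=O(m)$ on the whole set $\{X\succeq0:\operatorname{diag}X=\mathbf 1\}$. Indeed, if $E=\operatorname{Diag}\mu+Y$, then $\mu=\operatorname{diag}(XE-XY)$.

Passing to adjoints in A2 gives the following. With $S=G(x)$, every $\beta\in\mathcal R^l\times\mathcal S$ can be written as

$$
\beta=(0,\Xi S+S\Xi^T)-\mathcal A(x)d,\qquad \|(d,\Xi)\|\le2M\|\beta\|, \tag{2}
$$

where $\Xi$ need not be symmetric. We call a KKT pair **$\kappa$-regular** if

$$
G(x)+Y\succeq\kappa^{-1}I,\qquad q_{x,\lambda}(d)\ge\kappa^{-1}\|d\|^2\quad\text{for all } d\in T(x).
$$

For an orthogonal matrix $(Q_1,Q_2)$, put

$$
\hat S=Q_2^TGQ_2-Q_2^TGQ_1(Q_1^TGQ_1)^{-1}Q_1^TGQ_2,\qquad g=(h,\hat S). \tag{3}
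$$

The next lemma restates facts from [12, 15] with a constant.

**Lemma 2.1.** Suppose that A2 holds at $x\in\mathcal F$ and that $Q_1^TG(x)Q_1$ is nonsingular of order $\operatorname{rank}G(x)$. Then $g(x)=0$, $\ker Dg(x)=T(x)$ and $\|Dg(x)^*\tilde\lambda\|\ge\|\tilde\lambda\|/M$. There is a linear bijection $\tilde\lambda\mapsto\lambda$ onto $\{\lambda:G(x)Y=0\}$ with $Dg(x)^*\tilde\lambda=\mathcal A(x)^*\lambda$. The Hessian of $f-\langle\tilde\lambda,g\rangle$ equals $q_{x,\lambda}$ on $T(x)$.

*Proof.* The rank condition gives $\hat S(x)=0$. Put $N=Q_1(Q_1^TGQ_1)^{-1}Q_1^T$ and $F=Q_2-NGQ_2$. At $x$, the columns of $F$ span $\ker G$, and $F^TF\succeq I$, $GNG=G$. With $U=DG(x)d$, differentiation gives

$$
D\hat S\,d=F^TUF,\qquad D^2\hat S[d,d]=F^T\big(D^2G[d,d]-2UNU\big)F .
$$

Map $(\mu,\tilde Y)$ to $(\mu,F\tilde YF^T)$. The first-order assertions follow from the first formula and A2. If $d\in T(x)$, the columns of $UF$ lie in the range of $G$. Hence $N$ may be replaced by $G^\dagger$ in the second formula. $\square$

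**Algorithm 2.1.** Reduced SQP algorithm with rank estimation.

*Initialization.* Given $x_0$ and $\kappa$, let $Q_1$ consist of orthonormal eigenvectors of $G(x_0)$ with eigenvalues above $1/(2\kappa)$, and let $Q_2$ consist of the others. Define $g$ by (3) and set $k:=0$.

*Step 1.* Let $\tilde\lambda_k$ minimize $\|\nabla f_a(x_k)-Dg(x_k)^*\tilde\lambda\|$. Let $W_k$ be the Hessian of $f-\langle\tilde\lambda_k,g\rangle$ at $x_k$.

*Step 2.* Let $d_k$ minimize $\nabla f_a(x_k)^Td+\frac12d^TW_kd$ subject to $g(x_k)+Dg(x_k)d=0$.

*Step 3.* Put $x_{k+1}=x_k+d_k$, increase $k$ and return to Step 1.

In Sections 2 and 3, the letter $C$ denotes absolute constants. Both $X\lesssim X'$ and $X=O(X')$ mean $\|X\|\le\kappa^CX'$.

**Theorem 2.2.** There is an absolute constant $C$ with the following property. Suppose that A1 holds, that A2 holds at $x^*$, and that $(x^*,\lambda^*)$ is a $\kappa$-regular KKT pair with $\kappa\ge\max\{M,\|a\|\}$. If $\|x_0-x^*\|\le\frac12\kappa^{-C}$, then $Q_1$ has $\operatorname{rank}G(x^*)$ columns, Algorithm 2.1 is well defined, and

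$$
\|x_{k+1}-x^*\|\le\kappa^C\|x_k-x^*\|^2 .
$$

*Proof.* The positive eigenvalues of $G(x^*)$ are at least $1/\kappa$. For large $C$, Weyl's inequality gives the assertion on the rank. It also gives $Q_1^TG(x)Q_1\succeq I/(2\kappa)$ on a ball of radius $\kappa^{-C}$ about $x^*$. On this ball, the first two derivatives of $g$ and the Lipschitz constant of $D^2g$ are $O(1)$.

By Lemma 2.1, $\tilde\lambda_k-\tilde\lambda^*=O(\|x_k-x^*\|)$. The same estimate holds for the difference between

$$
\mathcal K_k=\begin{pmatrix}W_k&-Dg(x_k)^*\\ Dg(x_k)&0\end{pmatrix}
$$

and its value $\mathcal K_*$ at the solution.

We have $\|\mathcal K_*^{-1}\|\lesssim1$. Indeed, the second row controls the component of $d$ orthogonal to $T(x^*)$. The first row, projected onto $T(x^*)$, controls the other component, and the rest of that row controls the multiplier. For large $C$ it follows that $\|\mathcal K_k^{-1}\|\lesssim1$ and that $W_k$ is positive definite on $\ker Dg(x_k)$.

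Let $\tilde\lambda^+$ be the multiplier in Step 2, and put $e_k=x_k-x^*$. Then

$$
\mathcal K_k\begin{pmatrix}e_{k+1}\\ \tilde\lambda^+-\tilde\lambda^*\end{pmatrix}
=\begin{pmatrix}W_ke_k-\nabla f_a(x_k)+Dg(x_k)^*\tilde\lambda^*\\ Dg(x_k)e_k-g(x_k)\end{pmatrix}=O(\|e_k\|^2).
$$

Induction on $k$ completes the proof. $\square$

## 3. Polynomial margins at a nondegenerate global minimizer

Throughout this section A1 holds, and $a$ is uniformly distributed on $\Omega=[-\delta,\delta]^n$ with $0<\delta\le1$. For $0<\alpha\le\delta$, let $\Gamma_\alpha$ be the closed set of those $a\in\Omega$ for which some $x(a)\in\mathcal F$ satisfies

$$
f_a(x')\ge f_a(x(a))+\tfrac\alpha2\|x'-x(a)\|^2\quad\text{for all }x'\in\mathcal F. \tag{4}
$$

**Lemma 3.1.** The map $x(\cdot)$ is $1/\alpha$-Lipschitz on $\Gamma_\alpha$, and $\Pr(\Gamma_\alpha)\ge1-n\alpha M/\delta$.

*Proof.* Adding two instances of (4) gives

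$$
\langle a_1-a_2,\,x(a_1)-x(a_2)\rangle\ge\alpha\|x(a_1)-x(a_2)\|^2 .
$$

This proves the first assertion and shows that $a\mapsto a-\alpha x(a)$ is nonexpansive.

We may assume $\alpha M<\delta$. For $a'\in(1-\alpha M/\delta)\Omega$, let $x$ minimize $f_{a'}-\frac\alpha2\|\cdot\|^2$ on $\mathcal F$. Then $a=a'+\alpha x$ belongs to $\Gamma_\alpha$, with $x(a)=x$. Thus a nonexpansive image of $\Gamma_\alpha$ covers $(1-\alpha M/\delta)\Omega$, and $\Pr(\Gamma_\alpha)\ge(1-\alpha M/\delta)^n$. $\square$

Let $\Gamma'_\alpha$ consist of those $a\in\Gamma_\alpha$ for which A2 holds at $x(a)$, and denote the multiplier by $\lambda(a)$. Near $x(a)$, the manifold $\{g=0\}$ of Lemma 2.1 lies in $\mathcal F$. By (4) and the second-order necessary condition for equality constraints,

$$
q_{x(a),\lambda(a)}(d)\ge\alpha\|d\|^2\quad\text{for all }d\in T(x(a)). \tag{5}
$$

Let $y(a)$ be the least eigenvalue of $Y(a)$ restricted to $\ker G(x(a))$. Let $s(a)$ be the least positive eigenvalue of $G(x(a))$. Empty minima are $+\infty$.

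**Lemma 3.2.** For $\gamma>0$,

$$
\Pr\{a\in\Gamma'_\alpha:\ y(a)<\gamma\}\le8n\sqrt m\,M\gamma/\alpha .
$$

*Proof.* Partition the nondegenerate feasible points according to the ranks of the blocks of $G$. By Lemma 2.1, each part is a $C^2$ manifold with tangent space $T(x)$. Its normal vectors are $v=\mathcal A(x)^*\lambda$ with $G(x)Y=0$, and $v$ determines $\lambda$.

On the normal bundles consider the $C^1$ map $(x,v)\mapsto\nabla f(x)-v$. Locally it is $(x,\tilde\lambda)\mapsto\nabla f(x)-Dg(x)^*\tilde\lambda$, whose differential is block triangular with respect to $T(x)\oplus T(x)^\perp$. Its Jacobian for the measure $d\mathrm{vol}(x)\,dv$ is therefore

$$
\big|\det\big(q_{x,\lambda}|_{T(x)}\big)\big| .
$$

Let $\mathcal W$ be the set of pairs $(x(a),\lambda(a))$ in the event of the lemma. For $0\le t\le\tau:=\alpha/(2n\sqrt mM)$, let $\mathcal W_t$ arise from $\mathcal W$ by replacing $Y$ with $Y+tP_0$. This is a translation in each fibre, so it preserves the measure. It changes $a$ to

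$$
a_t=a-t\,DG(x)^*P_0\in\big(1+\tfrac1{2n}\big)\Omega .
$$

For $x'\in\mathcal F$ we have $\langle P_0,G(x')-G(x)\rangle\ge0$. Taylor's formula and (4) give

$$
f_{a_t}(x')-f_{a_t}(x)\ge\tfrac12(\alpha-t\sqrt mM)\|x'-x\|^2 .
$$

Hence $x$ is the unique global minimizer for $a_t$. The map above is therefore injective on the union of all $\mathcal W_t$.

The shift does not decrease the $\sigma$-term, and it changes $H$ by at most $\alpha/(2n)$. By (5), it multiplies the Jacobian by at least $(1-\frac1{2n})^n\ge\frac12$.

The sets $\mathcal W_0,\mathcal W_\gamma,\dots,\mathcal W_{\lfloor\tau/\gamma\rfloor\gamma}$ are disjoint, since the shift adds $t$ to the least eigenvalue of $Y$ on $\ker G(x)$. If $p$ is the probability in question, the area formula gives $\frac\tau\gamma\cdot\frac p2\le(1+\frac1{2n})^n\le2$. $\square$

The eigenvalues of $G(x(a))$ need a different argument, because increasing them requires moving $x$. Fix $0<\gamma\le1$ and put

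$$
\Gamma=\{a\in\Gamma'_\alpha:y(a)\ge\gamma\}.
$$

In the next two lemmas, $\lesssim$ and $O(\cdot)$ refer to powers of $\kappa_0=nmM/(\alpha\gamma)$.

Choose a smooth function $\chi$ with $\chi(t)=0$ for $t\le-2\gamma/3$, $\chi(t)=t$ for $t\ge-\gamma/3$, and $|\chi''|\le C/\gamma$. Apply it spectrally to matrices, and define

$$
\Phi(x,\mu,Z)=\Big(\nabla f(x)-\mathcal A(x)^*(\mu,\chi(Z)-Z),\ \ (0,\chi(Z))-c(x)\Big).
$$

For $a\in\Gamma$, put $w(a)=(x(a),\mu(a),G(x(a))-Y(a))$. Then $\Phi(w(a))=(a,0)$, and A2 gives $w(a)=O(1)$.

The divided difference formulas [6, Chapter V] bound the first two derivatives of $Z\mapsto\chi(Z)$ by $\sup|\chi'|$ and $\sup|\chi''|$. Consequently $D\Phi$ is bounded and Lipschitz, with constants $O(1)$, on the convex hull of $w(\Gamma)$.

**Lemma 3.3.** The map $w$ is $O(1)$-Lipschitz on $\Gamma$, and $\|D\Phi(w(a))^{-1}\|\lesssim1$ for $a\in\Gamma$. Neither bound depends on $s(a)$.

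*Proof.* Write $S=G(x(a))$, and use primes for a second point of $\Gamma$. Then

$$
\mathcal A^*(\lambda-\lambda')=\nabla f-\nabla f'-(a-a')+(\mathcal A'-\mathcal A)^*\lambda',\qquad S(Y-Y')=(S'-S)Y'.
$$

The first assertion follows from A2 and Lemma 3.1.

Let $D\Phi(w(a))(d,\dot\mu,\dot Z)=(e,\beta)$ and $r=\|(e,\beta)\|$. Put $\dot S=D\chi(Z)\dot Z$, $\dot Y=\dot S-\dot Z$ and $\dot\lambda=(\dot\mu,\dot Y)$. Then

$$
Hd-\mathcal A^*\dot\lambda=e,\qquad(0,\dot S)-\mathcal Ad=\beta. \tag{6}
$$

Use an eigenbasis of $Z$, with positive eigenvalues $s_i$ and negative eigenvalues $-y_j$. On the positive block $\dot S=\dot Z$, on the negative block $\dot S=0$, and on the mixed block

$$
\dot S_{ij}=\frac{s_i}{s_i+y_j}\dot Z_{ij}. \tag{7}
$$

Thus $S\dot Y=-\dot SY$. By A2 and (6), $\|\dot\lambda\|\lesssim\|d\|+r$.

The $\sigma$-term is the quadratic form of $\Sigma(U,V)=2\sum_{i,j}(y_j/s_i)U_{ij}V_{ij}$. By (7), $\Sigma(\dot S,V)=-\langle\dot Y,V\rangle$ whenever $P_0VP_0=0$.

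Use (2) to write $\beta=(0,V)-\mathcal Ad_0$ with $V=\Xi S+S\Xi^T$. Since $V_{ij}=s_i\Xi_{ji}$ on the mixed block, $\Sigma(V,V)\lesssim r^2$. Moreover $\mathcal A(d-d_0)=(0,\dot S-V)$, so $d-d_0\in T(x)$. By (5),

$$
\alpha\|d-d_0\|^2\le(d-d_0)^TH(d-d_0)-\langle\dot Y,\dot S\rangle+2\langle\dot Y,V\rangle+\Sigma(V,V).
$$

Equation (6) gives $d^THd-\langle\dot Y,\dot S\rangle=e^Td-\langle\dot\lambda,\beta\rangle$. Hence $\|d\|^2\lesssim r(\|d\|+r)$. It follows that $d$, $\dot\lambda$ and $\dot Z=\dot S-\dot Y$ are all $O(r)$. $\square$

**Lemma 3.4.** For $\varepsilon>0$, the set $\mathcal E=\{a\in\Gamma:s(a)\le\varepsilon\}$ satisfies $\Pr(\mathcal E)\lesssim\varepsilon$.

*Proof.* We may assume $\varepsilon\le\kappa_0^{-C}$ with $C$ large. Fix $a_0\in\mathcal E$, and let $S_0$, $P_+$ and $\mathcal A$ refer to $x(a_0)$. By (2), there are $\dot x,\Xi=O(1)$ with

$$
\mathcal A\dot x=(0,\dot S),\qquad \dot S=P_++\Xi S_0+S_0\Xi^T .
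$$

Let $\dot Z$ equal $\dot S$ on the positive block, have mixed entries $(s_i+y_j)\Xi_{ji}$, and vanish on the negative block. By (7), $\dot w=(\dot x,0,\dot Z)$ satisfies $D\Phi(w(a_0))\dot w=(e,0)$ for some $e=O(1)$.

For a unit eigenvector $v$ belonging to $s(a_0)$,

$$
v^T\dot Zv=1+2s(a_0)\,v^T\Xi v\ge\tfrac12 .
$$

Lemma 3.3 therefore gives $1\lesssim\|e\|$.

Suppose that $a$ and $a'=a+te$, with $t>0$, lie in $\Gamma$ within distance $\rho$ of $a_0$. Then $t\lesssim\rho$. Linearizing $\Phi$ and using Lemma 3.3, we obtain $w(a')-w(a)=t\dot w+O(\rho t)$. For $S=G(x(a))$ and $S'=G(x(a'))$, this yields

$$
S'=S+t\dot S+O(\rho t)=(I+t\Xi)S(I+t\Xi)^T+tP_++O(\rho t).
$$

Choose $\rho=\kappa_0^{-C}\le\delta/n$ so small that the last term has norm at most $t/2$ and $\|Y(a')-Y(a_0)\|<\gamma$. Then $S'\succeq tP_+-\frac t2I$, so $S'$ has at least $\operatorname{rank}S_0$ eigenvalues of size at least $t/2$. Complementarity gives $\operatorname{rank}S'\le\operatorname{rank}S_0$. Hence $s(a')\ge t/2$.

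Thus, within distance $\rho$ of $a_0$, every line parallel to $e$ meets $\mathcal E$ in a set of diameter at most $2\varepsilon\|e\|$. It follows that $\mathcal E$ occupies a fraction $O(n\varepsilon/\rho)=O(\varepsilon)$ of every ball of radius $\rho/2$. The centres of the balls that meet $\mathcal E$ lie in $(1+\frac1n)\Omega$. Integration over these centres proves the lemma. $\square$

**Theorem 3.5.** There is an absolute constant $C$ with the following property. Suppose that A1 holds, that $a$ is uniform on $[-\delta,\delta]^n$ with $0<\delta\le1$, and that $0<\eta<1$. Put

$$
\kappa=\Big(\frac{nmM}{\delta\eta}\Big)^C .
$$

With probability at least $1-\eta$, both of the following hold.

(i) Problem (1) has a unique global minimizer $x^*$, and $f_a(x)\ge f_a(x^*)+\kappa^{-1}\|x-x^*\|^2$ on $\mathcal F$.

(ii) If A2 holds at $x^*$, then the KKT pair at $x^*$ is $\kappa$-regular.

*Proof.* Take $\alpha=\delta\eta/(3nM)$ and $\gamma=\alpha\eta/(24n\sqrt mM)$. Take $\varepsilon=\eta\kappa_0^{-C}/3$, with $C$ from Lemma 3.4. Each of Lemmas 3.1, 3.2 and 3.4 excludes probability at most $\eta/3$.

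For the remaining $a$, inequality (4) holds. If A2 holds at $x(a)$, then so does (5), and $G(x(a))+Y(a)\succeq\min\{\gamma,\varepsilon\}I$. $\square$

Combining this with Theorem 2.2 gives the following result.

**Corollary 3.6.** There is an absolute constant $C'$ with the following property. Suppose that the event of Theorem 3.5 occurs and that A2 holds at $x^*$. Start Algorithm 2.1 at any feasible $x_0$ with $f_a(x_0)-f_a(x^*)\le\kappa^{-C'}$. Then it identifies $\operatorname{rank}G(x^*)$, and $\|x_k-x^*\|\le2^{-2^k}$ for all $k$.

Theorem 3.5 does not extend to all local minimizers. For $n\ge4$, consider on $[0,1]^n$ the function

$$
f(x)=4\sum_{i<n}x_i(1-x_i)+x_n\Big(\sum_{i<n}2^{2-i}x_i-2\Big).
$$

For every $a\in[-1,1]^n$, some vertex with $x_n=0$ is a strict local minimizer of $f_a$ with a multiplier in $(0,2^{3-n}]$.

## 4. Failure of polynomial margins without nondegeneracy

Perturbing the right-hand sides makes nondegeneracy hold almost surely. One might therefore expect such a perturbation to make A2 unnecessary. We show that it does not, even for linear inequalities.

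The construction alternates two devices. A *tuner* solves a knapsack problem and leaves a very small positive slack. A *switch* uses several such slacks to create a nearly tied binary choice, which serves as a smaller item in the next knapsack.

Notation in this section is local. Let $K$ be a large integer, $L=\lceil\log K\rceil$ and $\nu=K^{-10}$. Positive constants $c,C$ may depend on the fixed integers $j,d,J$ below, but not on $K$. All statements are for sufficiently large $K$.

Fix $J\ge2$, an integer $k\in[K^{1/J},K]$ and $0<\theta\le1/L$. A **chain** is the following packing program. Its nonnegative variables, called activities, earn rewards and consume resources numbered $0,\dots,4J-3$. Resource $r\ge1$ has supply $\omega_r$. Level $\ell\in\{1,\dots,J\}$ has resource $4\ell-4$ as its input.

* Every level has activities $i=1,\dots,5k$. One unit of activity $i$ earns $5ki-i^2/2$ and consumes $ki$ units of the input.
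* On level $J$, each activity also consumes one unit of resource $4J-3$.
* On a level $\ell<J$, denote resources $4\ell-3,\dots,4\ell$ by $1',\dots,4'$. Even activities also consume one unit of $1'$, and odd activities one unit of $2'$.
* A level $\ell<J$ has two extra activities. The first earns $9k^2$ and consumes one unit each of $2'$ and $3'$. The second earns $9k^2+5/2$ and consumes one unit each of $1'$, $3'$ and $4'$.

Every reward may be perturbed by at most $\nu$. Let $\Psi_\ell(x)$ be the largest reward of levels $\ell,\dots,J$ when level $\ell$ has input supply $x\ge0$. This function is concave and piecewise linear, with slopes in $[0,5]$. An *edge* is a maximal interval on which it is linear. Put

$$
\rho_r=(\theta/10)^rk^{-2\lceil r/4\rceil},\qquad \epsilon=(\theta/10)^{4J-3},\qquad\Delta=k^J\rho_{4J-3}=\epsilon k^{-J}.
$$

We call the supplies *good* if $\theta\rho_r\le\omega_r\le\rho_r$ for all $r\ge1$.

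**Lemma 4.1.** For any positive supplies, the edges of $\Psi_1$ with slope in $[1,4]$ can be divided into regular and irregular edges so that the following hold.

(i) There are at most $Ck^{J-1}$ irregular edges.

(ii) Regular edges have length $k^J\omega_{4J-3}$, and their slopes are at least $\frac12k^{-J}$ apart.

(iii) If the supplies are good, at least $(k/3)^J$ regular edges have slope in $[9/4,11/4]$.

*Proof.* Let $D_\ell(u)$ maximize $\Psi_\ell(x)-ux$. An edge of slope $u$ corresponds to a jump of $D_\ell$ at $u$, and its length is the size of the jump.

With $s=k(5-u)$, activity $i$ has net reward $is-i^2/2$, up to $\nu$. Thus $D_J$ has jumps of size $k\omega_{4J-3}$, located within $2\nu$ of the half-integer values of $s$. Call all of them regular.

Now let $\ell<J$ and $u\in[1,4]$. Let $P(u)$ and $Q(u)$ be the best net rewards of even and odd activities, attained at $i_P$ and $i_Q$. Up to $\nu$,

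$$
P=\tfrac12\big(s^2-\operatorname{dist}(s,2\mathbb Z)^2\big),\qquad Q=\tfrac12\big(s^2-\operatorname{dist}(s,2\mathbb Z+1)^2\big).
$$

Both lie in $(0,8k^2+1)$. Let $R_1,R_2$ be the rewards of the extra activities, and put $\zeta=R_2-R_1+Q-P$. This function is within $4\nu$ of $2+\operatorname{dist}(s,2\mathbb Z)$. It has at most $3k+2$ linear pieces, each of slope $\pm k$.

If the second extra activity has value $z$, the optimal value of the first is $t=\min\{\omega_{2'},\omega_{3'}-z\}$. So $z$ maximizes

$$
(\omega_{1'}-z)P+(\omega_{2'}-t)Q+R_1t+R_2z+\Psi_{\ell+1}(\omega_{4'}-z)
$$

over $0\le z\le z^+:=\min\{\omega_{1'},\omega_{3'},\omega_{4'}\}$.

This expression increases for $z<\omega_{3'}-\omega_{2'}$, because $R_2-P>5$. Beyond that point it equals $\zeta(u)z+\Psi_{\ell+1}(\omega_{4'}-z)$ plus a term free of $z$. With $z^-=\min\{z^+,(\omega_{3'}-\omega_{2'})_+\}$, we obtain for all but finitely many $u$

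$$
z=\operatorname{proj}_{[z^-,z^+]}\big(\omega_{4'}-D_{\ell+1}(\zeta(u))\big),\qquad D_\ell(u)=ki_P(\omega_{1'}-z)+ki_Q(\omega_{2'}-t).
$$

On a piece of $\zeta$, the indices $i_P,i_Q$ are constant and differ by one. Every jump of $D_\ell$ inside the piece therefore comes from a jump of $D_{\ell+1}$. The projection deletes some jumps and shortens at most two. The others are multiplied in size by $k$, and their mutual distances are divided by $k$.

Call such an unshortened jump regular if it comes from a regular jump and is neither the first nor the last of this kind in its piece. All other jumps are irregular. This proves (ii) by induction. The numbers $I_\ell$ of irregular jumps satisfy $I_J=0$ and $I_\ell\le(3k+3)(I_{\ell+1}+5)$, which gives (i).

For good supplies we have $\omega_{4'}\le\omega_{3'}\le\omega_{2'}\le\omega_{1'}$ and

$$
D_{\ell+1}\le10k^2\rho_{4\ell+1}=\theta\rho_{4\ell}\le\omega_{4'} .
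$$

Hence the projection has no effect. The interval $[9/4,11/4]$ contains at least $k/2-3$ full pieces of $\zeta$, and each of them maps onto a superset of this interval. The numbers $N_\ell$ of regular jumps in the interval satisfy $N_J\ge k/2-2$ and $N_\ell\ge(k/2-3)(N_{\ell+1}-2)$. This gives (iii). $\square$

We next add concavity. For $\bar x\in[0.4,0.6]$ and $u\in[1.9,3.1]$, let $X(u)$ minimize

$$
V(x)+ux,\qquad V(x)=-\tfrac12x^2-\Psi_1(x),\qquad0\le x\le\bar x .
$$

Since $V$ is strictly concave on every edge, $X$ is a nonincreasing step function. A jump of $X$ is *regular* if it crosses exactly one edge and that edge is regular.

**Lemma 4.2.** Suppose that $0<\omega_r\le\rho_r$ for all $r$.

(i) The function $X$ has at most $Ck^{J-1}$ irregular and $Ck^J$ regular jumps. Two consecutive jumps that are both regular are at least $\frac14k^{-J}$ apart.

(ii) If the supplies are good, $[2.2,2.8]$ contains at least $ck^J$ regular jumps that are pairwise at least $\frac14k^{-J}$ apart.

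*Proof.* The function $-x^2/2$ lies below its tangents. A minimizer $x$ therefore maximizes $\Psi_1(x')-(u-x)x'$ over $x'$. In particular, $x\le10k^2\rho_1=\theta$.

Suppose that $X$ jumps at $u$ from $x^+$ to $x^-$. The edges crossed have slopes in $[u-x^+,u-x^-]$. If $b$ of them are regular, Lemma 4.1 gives

$$
b-1\le2k^J(x^+-x^-). \tag{8}
$$

If all of them are regular, the right side is at most $2b\epsilon$, so $b=1$. Every irregular jump thus crosses an irregular edge. This gives the first count, and the separation of slopes gives the second.

A regular jump is located at the slope of its edge plus the midpoint of that edge. Consecutive regular jumps are therefore at least $\frac12k^{-J}-\Delta$ apart, which proves (i).

Every edge with slope in $[9/4,11/4]$ is crossed at some $u\in[9/4,11/4+\theta]$. By (8), irregular jumps cross at most $2\theta k^J+Ck^{J-1}$ regular edges in total. Subtract these from the $(k/3)^J$ edges of Lemma 4.1(iii), and discard the jumps that are not followed by a regular jump. This proves (ii). $\square$

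A **tuner** consists of a system of affine inequalities, a concave quadratic cost, and an affine function $W$ of its variables. A *perturbation* changes each linear cost coefficient and each right-hand side by at most $\nu$. It also adds to $W$ a constant of modulus at most $1/2$.

Let $\mathcal T(\omega)$ be the least perturbed cost subject to $W=\omega$. The tuner is **locked at** $\omega^*>0$ if $\mathcal T(\omega^*)<\infty$ and

$$
\mathcal T(\omega)>\mathcal T(\omega^*)+K^3(\omega-\omega^*)_+\quad\text{for all }\omega\ge0,\ \omega\ne\omega^*. \tag{9}
$$

A **switch** consists of a chain, a variable $x\le1/2$ that supplies resource 0, and one tuner for each resource $r\ge1$, whose function $W$ is the supply of that resource. Its cost is $ux-x^2/2$, plus the costs of the tuners, minus the rewards. The coefficient $u$ is drawn uniformly from $[2,3]$.

In a perturbed switch, translate the activities and $x$ so that the sign constraints and the constraint for resource 0 regain their original form. This shifts $u$, the bound on $x$ and the supplies by deterministic amounts of size at most $CK^{-7}$.

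Decreasing a supply by $t$ loses at most $13k^2t\le K^3t$ of reward, since activities can always be decreased. By (9), if the tuners are locked at values $\omega_r$, then the least cost of the switch for given $x$ is

$$
V(x)+ux+\text{constant}. \tag{10}
$$

In the next lemma the perturbation is fixed, and the probability refers to the design of the tuner. Only linear costs and constant terms are random.

**Lemma 4.3.** For every integer $j\ge0$ there is an integer $p_j\ge1$ with the following property. For every integer $d\ge1$, all large $K$ and all $\rho\in[K^{-j},1]$, there is a random tuner with at most $KL^C$ variables and constraints such that, for every fixed perturbation and every $\Lambda\in[L,L^d]$,

$$
\Pr\{\text{the tuner is locked at some }\omega^*\in[\Lambda^{-p_j}\rho,\rho]\}\ge1-1/\Lambda .
$$

*Proof.* We use induction on $j$. Put $p=p_{j-1}$. For $j=0$ put $p=1$; in that case no switch occurs below, and the induction hypothesis is not used. Define

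$$
p_j=(p+1)(2p+11),\quad J=j+2,\quad\theta=L^{-p},\quad R=L^{p+3},\quad B=L^{dp_j}.
$$

*Step 1. Construction.* Let $I=\lceil\log_2(1/\rho)\rceil+1\le CL$. Scale $i\in\{0,\dots,I\}$ has weight $w_i=2^{-i}$ and cost unit $E_i=K^{10}w_i$. Each scale has a number of components, and each component has an output $t$. The cost of the tuner is the sum of the costs of its components, and

$$
W=\beta-\sum_{\text{components}}w_i\,t,\qquad\beta\text{ uniform on }[2,3].
$$

All random choices are independent.

If $E_i\ge K^{-3}$, the components of scale $i$ are *plain*. A plain component is a variable $t\in[0,3/4]$ with cost

$$
E_i\big(\tfrac B2t(\tfrac34-t)-\pi t\big).
$$

Scale 0 has ten of them, with $\pi$ uniform on $[2,3]$. Every other such scale has $R$ of them, with $\pi$ uniform on $[-1,2]$.

If $E_i<K^{-3}$, scale $i$ has $\lceil RB/\epsilon\rceil$ switches, with

$$
k=\big\lfloor(\epsilon^2/(BE_i))^{1/(2J)}\big\rfloor,\qquad t=x/\Delta .
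$$

Then $K^{1/J}\le k\le K$ and $B\le\Delta^2/E_i\le2B$. The coefficient of $x$ in $W$ has modulus $w_i/\Delta\le K^{-10}$. Moreover,

$$
1\ge\rho_r\ge\Delta^2\ge E_i\ge K^{10}\rho/4\ge K^{-(j-1)} .
$$

We may therefore supply resource $r$ by a tuner from the induction hypothesis, with parameters $\rho_r$ and $d'$.

The number of these subordinate tuners is at most $L^C$, where $C$ does not depend on $d'$. Choose $d'\ge d(2p+11)$ so large that, with probability at least $1-L^{-2d}$, each of them is locked at a value at most its $\rho_r$. The bound on the size follows. From now on we assume this event.

*Step 2. Reduction to a knapsack.* Fix $\Lambda\in[L,L^d]$ and put

$$
S=\Lambda^{p+5},\qquad\vartheta=\Lambda^{-p(2p+11)},\qquad\gamma=\Lambda^{-p-6}.
$$

Then $B\vartheta\ge8S$ and $IR\le C\Lambda^{p+4}$. Let $E_i\varphi(t)$ be the least cost of a component with output $t$.

For a switch put $A=\Delta/E_i$, so that $\epsilon/(2B)\le k^J/A\le\epsilon/B$. By (10), changing $u$ by $1/A$ changes the slope of $\varphi$ by one. Consider the jumps of $X$ within distance $S/A$ of $u$.

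* If there is none, the switch is *inert*. Its only *anchor* is the minimizer of $\varphi$.
* If there is exactly one, which is regular and has size at least $\vartheta\Delta$, the switch is an *item*. Its anchors are the two outputs at the ends of the jump.
* Otherwise the switch is *bad*.

Plain components are items, with the endpoints of their perturbed intervals as anchors.

Since $2S/A<\frac14k^{-J}$, a window that contains two jumps contains an irregular one. The coefficient $u$ is independent of the supplies. By the induction hypothesis, $\omega_{4J-3}<\vartheta\rho_{4J-3}$ has probability at most $\Lambda^{-2p-11}$. By Lemma 4.2(i), the probability that some switch is bad is at most

$$
C\,I\,\frac{RB}{\epsilon}\cdot\frac{S\epsilon}{B}\big(K^{-1/J}+\Lambda^{-2p-11}\big)\le C\Lambda^{-2}.
$$

Assume that no switch is bad.

An item of scale $i$ with anchors $t^-<t^+$ has *weight* and *rate*

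$$
h=w_i(t^+-t^-)\in[\vartheta w_i,w_i],\qquad\pi=\frac{\varphi(t^-)-\varphi(t^+)}{t^+-t^-}\in[-S,S].
$$

For a switch with its jump at $u_0$, the rate is $A(u_0-u)$. For a plain item, it differs from the designed rate by a deterministic amount that tends to zero.

Every component satisfies

$$
\varphi(t)\ge\min_{\text{anchors }e}\{\varphi(e)+S|t-e|\}. \tag{11}
$$

Outside the interval spanned by the anchors, this holds because the extreme anchors minimize $\varphi\pm St$. Between two anchors $\varphi''\le-B$, so the nearer anchor $e$ gives $\varphi(t)-\varphi(e)\ge(B\vartheta/4-S)|t-e|$.

Let $\beta'$ be the value of $W$ when all components are at their lowest anchors. Given the components, $\beta'$ is uniform on a unit subinterval of $[1,4]$. For a set $\xi$ of items, let $h(\xi)$ be its total weight and put $\operatorname{cost}(\xi)=-\sum_\xi\pi h$. Define

$$
v(s)=\min\{\operatorname{cost}(\xi):h(\xi)\le s\},\qquad s\ge0 .
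$$

This function is nonincreasing. Its total decrease is at most $CR$, because items from switches have weights below $K^{-13}$. Let $\xi^*$ attain $v(\beta')$, and put $\omega^*=\beta'-h(\xi^*)$.

*Step 3. The slack is small.* Put $\tau_i=1-i/I$. An item of scale $i\ge1$ is *marginal* if its weight is at least $\theta w_i$ and its rate lies in $(\tau_i,\tau_{i-1}]$.

By the induction hypothesis with $\Lambda=L$, the supplies of a switch are good with probability at least $1/2$. By Lemma 4.2(ii), a switch has a regular jump with the required weight and rate with probability at least $c\epsilon/(BI)$. A plain item is marginal with probability at least $c/I$.

Each scale $i\ge1$ thus has at least $cR/I\ge cL^{p+2}$ such components in expectation. By Chernoff's inequality, outside an event of probability at most $1/K$, every such scale has at least $2/\theta$ marginal items.

Suppose that $\omega^*\ge w_I$. We show by descending induction on $i$ that $\xi^*$ contains every item of scale $i$ with rate above $\tau_i$. For $i=I$, an omitted item could simply be added.

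Let an omitted item have scale $i<I$, weight $h$ and rate above $\tau_i$. All marginal items of scales $i'>i$ belong to $\xi^*$ and have rates at most $\tau_i$. Those of scale $i'$ have total weight at least $w_{i'-1}$. A greedy choice, from scale $i+1$ to scale $I$, gives a subset of them with weight in $[h-w_I,h]$. Exchanging this subset for the omitted item is feasible and lowers the cost. This is impossible, so the claim holds.

In particular, $\xi^*$ contains the ten items of scale 0. Their weight exceeds $4\ge\beta'$, a contradiction. Hence $\omega^*<w_I\le\rho/2$.

*Step 4. The slack is not too small.* With probability at least $1-CIR\gamma\ge1-C\Lambda^{-2}$, every $\xi\ne\xi^*$ with $h(\xi)\le\beta'$ satisfies

$$
\operatorname{cost}(\xi)\ge v(\beta')+\gamma\max\{\text{weights of the items in }\xi\triangle\xi^*\}. \tag{12}
$$

To see this, fix an item and all data except its rate. The difference between the best costs with and without the item is either infinite or affine in the rate, with slope $-h$. It has modulus below $\gamma h$ only on an interval of rates of length $2\gamma$. For a plain item this has probability at most $2\gamma$. For a switch we sum over its regular jumps and obtain $C\gamma k^J/A\le C\gamma\epsilon/B$. Summing over the components proves (12).

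By (12), $v$ decreases by at least $\gamma\vartheta w_I$ at the point $h(\xi^*)>0$. There are at most $CR/(\gamma\vartheta w_I)$ points with this property, and they do not depend on $\beta$. So the probability that (12) holds and $\omega^*<\Lambda^{-p_j}\rho$ is at most

$$
\frac{CR\,\Lambda^{-p_j}\rho}{\gamma\vartheta w_I}\le C\Lambda^{-2}.
$$

*Step 5. The tuner is locked.* Apply the weak-type maximal inequality [20, Chapter 7] to the measure $-dv$. With probability at least $1-CR/S\ge1-C\Lambda^{-2}$,

$$
v(s)\ge v(\beta')-\tfrac S2(s-\beta')\quad\text{for all }s>\beta'. \tag{13}
$$

Divide the cost of the tuner by $K^{10}$ and subtract its value at the lowest anchors. The set $\xi^*$ gives a feasible point with $W=\omega^*$ and normalized cost $v(\beta')$.

Take any feasible point with $W=\omega\ge0$ and $\omega\ne\omega^*$. By (11), for some $\xi$ its normalized cost is at least

$$
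\operatorname{cost}(\xi)+S|\beta'-\omega-h(\xi)| .
$$

If $h(\xi)>\beta'$, then (13) shows that this exceeds $v(\beta')+S\omega$. If $h(\xi)\le\beta'$, it exceeds $v(\beta')+K^{-7}|\omega-\omega^*|$. This follows from (12) and the triangle inequality, because there are at most $L^C$ items and $\gamma L^{-C}>K^{-7}$.

Thus (9) holds. The excluded events have total probability at most $C\Lambda^{-2}\le1/\Lambda$. $\square$

**Theorem 4.4.** For every integer $j\ge1$ and all sufficiently large $N$, there are $n,m\le N$, a concave quadratic function $f$ and affine functions $g_1,\dots,g_m$ on $\mathcal R^n$ with the following properties.

(i) All coefficients have modulus at most $N^{11}$.

(ii) The set $\{x:g_i(x)\ge-1\text{ for all }i\}$ lies in $[-5,5]^n$, and some point satisfies $g_i(x)\ge2$ for all $i$.

(iii) Let $(a,b)$ be uniform on $[-1,1]^{n+m}$. With probability at least $1-1/N$, every global minimizer $x^*$ of

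$$
\min\ f(x)-a^Tx\quad\text{s.t.}\quad g_i(x)+b_i\ge0,\quad i=1,\dots,m,
$$

satisfies $0<g_i(x^*)+b_i\le N^{-j}$ for some $i$. Consequently, with $G=\operatorname{Diag}(g_i+b_i)$, the least eigenvalue of $G(x^*)+Y$ is at most $N^{-j}$ for every multiplier $Y$.

*Proof.* Let $K=\lfloor\sqrt N\rfloor$. Take $L$ independent tuners from Lemma 4.3, with $\rho=K^{-3j-10}$ and $d=1$. Impose $W\ge0$ in each of them and add their costs. Multiply the cost and all constraints by $K^{10}$, so that unit perturbations correspond to perturbations of size $\nu$.

The size is at most $KL^C\le N$. Before scaling, all coefficients are at most $K^{11}$, which gives (i).

Under any perturbation, every function $W$ is at most $3+o(1)$ on the feasible set. Every activity consumes at least one unit of such a supply, so all variables lie in $[-5,5]$. Now set all activities and plain variables to $K^{-5}$, and the variable $x$ of each switch to $1/4$. Every unscaled constraint then has value at least $K^{-5}$. This proves (ii).

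Fix $(a,b)$. With probability at least $1-L^{-L}\ge1-1/N$ over the design, some tuner is locked at a value at most $\rho$. At every global minimizer, its scaled constraint then has a slack in $(0,K^{-3j}]\subset(0,N^{-j}]$.

This holds for every $(a,b)$. By Fubini's theorem, one fixed design satisfies the probability bound in (iii). The multiplier of an inactive constraint is zero, which gives the last assertion. $\square$

The last step works for any prescribed distribution of $(a,b)$ on the cube. Together with Section 3, the theorem shows that the nondegeneracy margin has no polynomial bound either.

**Corollary 4.5.** For every $j$ and all sufficiently large $N$, the problem in Theorem 4.4 can be chosen so that, with probability at least $1-2/N$, its global minimizer also violates A2 with $M=N^j$.

*Proof.* We may assume $j\ge14$. Then A1 holds with $M=N^j$ for every $b$. Apply Theorem 3.5 for each fixed $b$, with $\delta=1$ and $\eta=1/N$. Outside an event of probability $1/N$, assumption A2 would give a strict complementarity margin of at least $N^{-C(j+3)}$, where $C$ is absolute. Now use Theorem 4.4 with an exponent larger than both $j$ and $C(j+3)$. $\square$

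## 5. Conclusions

Under A1 and a random linear term in the objective, nondegeneracy is the only hypothesis of the reduced SQP-type method that has to be assumed quantitatively at the global minimizer. With high probability, it yields inverse polynomial margins for strict complementarity and second-order sufficiency, and an inverse polynomial radius for rank identification and quadratic convergence. Random right-hand sides do not provide this hypothesis in nonconvex problems. The genericity theorem of Spingarn and Rockafellar therefore has no polynomial version, even for concave quadratic programs with a uniform Slater point.

These results have limits. Corollary 3.6 refines an approximate global minimizer but does not find one. Theorem 4.4 excludes every fixed exponent without determining the true rate. It also does not cover perturbations of the constraint gradients, or perturbations that fill in the off-diagonal entries of $G$.
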